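\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Boosting for Online Convex Optimization without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan and Singh showed that $N$ weak online learners with edge $\gamma$ can be boosted to compete with the convex hull of their base class, for any convex decision set and Lipschitz convex losses. Their proof extends each loss beyond the decision set, smooths the extension, and analyzes a Frank--Wolfe recursion.

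We prove their guarantee with none of these steps. Our booster projects a plain average of the rescaled weak predictions, and its analysis is one telescoping sum followed by three inequalities. The argument covers deterministic and randomized weak learners, and improves the two constants in the bound from $4$ and $2$ to $1$ and $1$. We also give a short direct proof for the original algorithm.
\end{abstract}

\section{Introduction}

A learner who competes with a large class of policies usually cannot afford to keep a weight for each one. Online boosting replaces access to the class by access to a weak learner, which secures only a $\gamma$ fraction of the best policy's advantage over random guessing, and only on linear losses. Hazan and Singh \cite{HS21} proved that this suffices for online convex optimization (OCO) in general.

Dividing the weak predictions by $\gamma$ restores the full advantage, but leaves two difficulties: the rescaled points may be infeasible, and the true losses are not linear. In \cite{HS21} the first is handled by a distance penalty, and the second by Moreau smoothing and the Frank--Wolfe method.

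We handle both by pairing each rescaled prediction with a feasible point, a best response to the linear loss that its learner receives. Convexity is applied only to these feasible points. Projection can only move the average prediction closer to their average, and the regret bound of gradient ascent pays for the remaining distance.

\subsection{Setting and contributions}

Let $\K\subseteq\reals^d$ be compact and convex, with Euclidean diameter $D>0$. As in \cite{HS21}, translate $\K$ so that its centroid is the origin. Then $0\in\K$, and a uniformly random action has mean zero under every linear loss. Let $\Hc$ be a class of maps from contexts to $\K$, with convex hull $\CH(\Hc)$. In round $t$ the player sees a context $c_t$, plays $x_t\in\K$, and then sees a convex $G$-Lipschitz loss $f_t:\K\to\reals$, where $G>0$. Its performance is measured by
\[
\regret=\sum_{t=1}^T f_t(x_t)-\inf_{h\in\CH(\Hc)}\sum_{t=1}^T f_t(h(c_t)).
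\]

\begin{definition}[\cite{HS21}]
Let $\gamma\in(0,1)$. An online algorithm $\W$ with predictions in $\K$ is a \textbf{$\gamma$-weak OCO learner (WOCL)} for $\Hc$ if, for every sequence of contexts $c_t$ and linear losses $\ell_t$ with $\max_\K\ell_t-\min_\K\ell_t\le1$,
\begin{equation}\label{eq:weak}
\sum_{t=1}^T\ell_t(\W(c_t))\le\gamma\sum_{t=1}^T\ell_t(h(c_t))+\regret_T(\W)
\qquad\text{for all }h\in\Hc .
\end{equation}
\end{definition}

By linearity, \eqref{eq:weak} extends to all $h\in\CH(\Hc)$. We also allow \emph{randomized} weak learners, which satisfy \eqref{eq:weak} only in expectation and only on sequences fixed in advance. In that case the copies of $\W$ use independent random seeds, the sequence $(c_t,f_t)$ is fixed in advance, and our bounds are on expected regret. The definition in \cite{HS21} is written without an expectation, but the proof there works in both cases, so we treat both.

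\begin{theorem}[Main, informal]
For every $N\ge1$, Algorithm~\ref{alg:boost} uses $N$ copies of a $\gamma$-WOCL and attains
\[
\boxed{\regret=O\left(\frac{T}{\gamma\sqrt N}+\frac{\regret_T(\W)}{\gamma}\right).}
\]
\end{theorem}

This is the guarantee of \cite[Theorems 2 and 6]{HS21}. The explicit form is Theorem~\ref{thm:main} below. Our proof differs from theirs in three ways.
\begin{enumerate}
\item It uses no extension operator, Moreau envelope, smoothness inequality or Frank--Wolfe recurrence. Beyond convexity, it needs only the Pythagorean inequality for projections.
\item The booster has a single constant step size, and evaluates the losses only on $\K$.
\item The constants improve from $4$ and $2$ to $1$ and $1$.
\end{enumerate}
The whole proof is in Sections~\ref{sec:prelim}--\ref{sec:analysis}. Since our booster is not the one in \cite{HS21}, Section~\ref{sec:original} separately proves the bound for theirs.

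\subsection{Related Work}

The Frank--Wolfe approach to online boosting is due to Beygelzimer, Hazan, Kale and Luo \cite{BHKL15}, who treat smooth losses with $\gamma=1$. Hazan and Singh added the extension operator, and the textbook \cite[Chapter 12]{Haz22} follows their route.

The architecture of our booster comes from Brukhim, Chen, Hazan and Moran \cite{BCHM20}. For binary classification, they project a rescaled average of the weak predictions and run online gradient descent across the weak learners. The other idea we borrow is from offline projection-free optimization. Asgari and Neely \cite{AN22} split the variable into two copies, couple them by a dual vector, and bound the distance between their averages by the dual regret. Abernethy and Wang \cite{AW17} had earlier interpreted Frank--Wolfe itself as no-regret play in a primal--dual game. Our contribution is to combine the architecture with the splitting, taking the second copy to be a best response inside $\K$. This makes the extension operator unnecessary.

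A later revision of the textbook \cite[Theorem 12.2]{HazRev} gives a very short argument with a single weak learner. It linearizes a distance-penalized loss at that learner's rescaled prediction, much as in the constraint-set reduction of \cite{CO18}. It assumes that \eqref{eq:weak} holds even when $\ell_t$ is chosen after seeing the current prediction. This is automatic for deterministic learners, for which it removes the term $T/(\gamma\sqrt N)$, and we do not claim to shorten that special case. The assumption can fail for randomized learners, as noted there. An example at the end of Section~\ref{sec:analysis} shows that one weak prediction per round is then insufficient, so that argument cannot replace the $N$-learner theorem.

\section{Improper learning and gradient ascent}\label{sec:prelim}

\subsection{Preliminaries}

Write $\Pi_S$ for the Euclidean projection onto a closed convex set $S$. The Pythagorean inequality gives
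\begin{equation}\label{eq:proj}
\|\Pi_S(z)-y\|\le\|z-y\|\qquad\text{for all }z\in\reals^d,\ y\in S.
\end{equation}
Put $B=D/\gamma$. If $w,y\in\K$, then $\gamma y\in\K$ because $0\in\K$, and so
\begin{equation}\label{eq:diam}
\|w/\gamma-y\|=\|w-\gamma y\|/\gamma\le B.
\end{equation}

\subsection{Linearizing a distance}

We will need to bound the length of an average by linear terms, choosing each coefficient before its vector is seen. The next lemma does this. It is Zinkevich's regret bound \cite{Zin03} on the ball $\ball=\{g:\|g\|\le G\}$.

\begin{lemma}\label{lem:ascent}
Let $v^1,\dots,v^N$ have norm at most $B$. Set $\eta=G/(B\sqrt N)$, $g^1=0$ and $g^{i+1}=\Pi_\ball(g^i+\eta v^i)$. Then
\[
G\,\Big\|\frac1N\sum_{i=1}^N v^i\Big\|\le\frac1N\sum_{i=1}^N g^i\cdot v^i+\frac{GB}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
For any $g\in\ball$, \eqref{eq:proj} gives
$\|g^{i+1}-g\|^2\le\|g^i-g\|^2-2\eta\,(g-g^i)\cdot v^i+\eta^2B^2$.
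Summing over $i$,
\[
\sum_{i=1}^N(g-g^i)\cdot v^i\le\frac{G^2}{2\eta}+\frac{\eta NB^2}{2}=GB\sqrt N .
\]
Maximize over $g\in\ball$ and divide by $N$.
\end{proof}

\section{Algorithm and Main Theorem}

In each round, Algorithm~\ref{alg:boost} plays the projected average of the rescaled weak predictions. Once the loss is revealed, it runs the update of Lemma~\ref{lem:ascent} along the list of weak learners to produce their feedback.

\begin{algorithm}[ht]
\caption{Boosting by gradient ascent}\label{alg:boost}
\begin{algorithmic}[1]
\STATE Input: copies $\W^1,\dots,\W^N$ of a $\gamma$-WOCL, step size $\eta$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe $c_t$ and set $z_t^i=\W^i(c_t)/\gamma$ for $i=1,\dots,N$.
\STATE Play $x_t=\Pi_\K\big(\frac1N\sum_{i=1}^N z_t^i\big)$, observe $f_t$, and set $g_t^1=0$.
\FOR{$i=1$ \textbf{to} $N$}
\STATE Give $\W^i$ the linear loss $\ell_t^i(x)=g_t^i\cdot x/(GD)$.
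\STATE Choose $y_t^i\in\argmin_{y\in\K}\{f_t(y)-g_t^i\cdot y\}$, say the minimizer of least norm.
\STATE Set $g_t^{i+1}=\Pi_\ball\big(g_t^i+\eta\,(z_t^i-y_t^i)\big)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The booster's own work does not depend on $|\Hc|$. It solves one convex minimization per weak learner per round, as does the booster of \cite{HS21} when it evaluates the gradient of a Moreau envelope.

\begin{theorem}[Main]\label{thm:main}
For every $N\ge1$, Algorithm~\ref{alg:boost} with $\eta=\gamma G/(D\sqrt N)$ satisfies
\[
\regret\le\frac{GDT}{\gamma\sqrt N}+\frac{GD}{\gamma}\,\regret_T(\W).
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $h\in\CH(\Hc)$ and put $u_t=h(c_t)\in\K$. Consider one round and drop the index $t$. Let $\bar y$ and $\bar z$ be the averages of the $y^i$ and the $z^i$. Since $\bar y\in\K$ and $x=\Pi_\K(\bar z)$, \eqref{eq:proj} gives $\|x-\bar y\|\le\|\bar z-\bar y\|$. By \eqref{eq:diam}, Lemma~\ref{lem:ascent} applies to $v^i=z^i-y^i$. Therefore
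\begin{align*}
f(x)&\le f(\bar y)+G\|\bar z-\bar y\|
&&\text{$f$ is $G$-Lipschitz}\\
&\le\frac1N\sum_{i=1}^N\big[f(y^i)+g^i\cdot(z^i-y^i)\big]+\frac{GB}{\sqrt N}
&&\text{convexity and Lemma~\ref{lem:ascent}}\\
&\le f(u)+\frac1N\sum_{i=1}^N g^i\cdot(z^i-u)+\frac{GB}{\sqrt N}
&&\text{choice of $y^i$.}
\end{align*}
Since $\|g_t^i\|\le G$, each $\ell_t^i$ varies by at most $1$ on $\K$. Multiplying the guarantee \eqref{eq:weak} of $\W^i$ by $GD/\gamma=GB$ gives
\begin{equation}\label{eq:scaled}
\sum_{t=1}^T g_t^i\cdot(z_t^i-u_t)\le GB\,\regret_T(\W).
\end{equation}
Summing the one-round bound over $t$ and using \eqref{eq:scaled} for each $i$, we obtain
\[
\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big]\le\frac{GBT}{\sqrt N}+GB\,\regret_T(\W),
\]
which is the claim, as $h$ was arbitrary.

For randomized learners, note that $g_t^i$ depends only on $f_t$ and $z_t^1,\dots,z_t^{i-1}$. By induction on $i$, the entire loss sequence of $\W^i$ is determined by the seeds of $\W^1,\dots,\W^{i-1}$. Conditioning on these seeds shows that \eqref{eq:scaled} holds in expectation, and hence so does the last display.
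\end{proof}

\paragraph{Why one weak learner is not enough.}
Take $\K=[-1,1]$, $c_t=t$, $f_t(x)=-\sigma_t x$, and $\Hc=\{h\}$ with $h(t)=\sigma_t\in\{\pm1\}$. Let $\W$ ignore its feedback and answer context $c$ with a fresh random sign of mean $\gamma h(c)$. This is a randomized $\gamma$-WOCL with $\regret_T(\W)=0$, so Theorem~\ref{thm:main} bounds the expected regret by $2T/(\gamma\sqrt N)$.

Now consider a booster whose only access to $\Hc$ is one prediction $w_t=\W(c_t)$ per round. If the $\sigma_t$ are independent and uniform, the conditional mean of $\sigma_t$ given all that the booster has seen before playing is $\gamma w_t$. Thus $\E[\sigma_tx_t]\le\gamma$, and for some fixed choice of signs its expected regret is at least $(1-\gamma)T$.

\section{Boosting with the extension operator}\label{sec:original}

This section is not needed for Theorem~\ref{thm:main}. It proves the bound for BoOCO, the algorithm of \cite{HS21}. We keep the outline of the original argument, but a single test point replaces the smoothing and extension lemmas.

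Assume, as \cite{HS21} does, that each $f_t$ is convex and $G$-Lipschitz on $\reals^d$. For $\delta>0$ let
\[
F_t(y)=f_t(y)+G\|y-\Pi_\K(y)\|,\qquad
\hat f_t(x)=\min_{y\in\reals^d}\Big\{F_t(y)+\frac{\|x-y\|^2}{2\delta}\Big\}.
\]
The distance to $\K$ is convex and $1$-Lipschitz, so $F_t$ is convex and $2G$-Lipschitz. BoOCO starts from any $x_t^0\in\K$ and sets
\[
x_t^i=(1-\eta_i)x_t^{i-1}+\eta_iz_t^i,\qquad z_t^i=\W^i(c_t)/\gamma,\qquad\eta_i=\min\{2/i,1\}.
\]
It plays $\Pi_\K(x_t^N)$, and gives $\W^i$ the linear loss with gradient $g_t^i=\nabla\hat f_t(x_t^{i-1})$, normalized by $2GD$.

\begin{theorem}\label{thm:original}
For every $\delta>0$, BoOCO satisfies
\[
\regret\le\frac{\delta G^2T}{2}+\frac{2D^2T}{\delta\gamma^2N}+\frac{2GD}{\gamma}\regret_T(\W).
\]
For $\delta=D/(\gamma G\sqrt N)$, the first two terms sum to $\frac52\,GDT/(\gamma\sqrt N)$.
\end{theorem}

The statement of \cite[Theorem 6]{HS21} prints $\delta=\sqrt{D^2/(\gamma N)}$. We read this as a misprint: the equality that produces the constant $4$ in its proof requires $\delta=D/(\gamma G\sqrt N)$.

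\begin{proof}
Fix $h\in\CH(\Hc)$, put $u_t=h(c_t)$, and drop the index $t$. Let $y$ attain the minimum defining $\hat f(x^{i-1})$. The quadratic $F(y)+\|\cdot-y\|^2/(2\delta)$ lies above the convex function $\hat f$ and touches it at $x^{i-1}$, so $g^i=(x^{i-1}-y)/\delta$. By optimality of $y$, this is a subgradient of $F$ at $y$, so $\|g^i\|\le2G$.

Use the test point $(1-\eta_i)y+\eta_iu$ in the minimum defining $\hat f(x^i)$. Convexity of $F$ and $F(u)=f(u)$ give
\begin{align*}
\hat f(x^i)&\le(1-\eta_i)F(y)+\eta_if(u)+\frac{\|(1-\eta_i)\delta g^i+\eta_i(z^i-u)\|^2}{2\delta}\\
&\le(1-\eta_i)\hat f(x^{i-1})+\eta_if(u)+\eta_i(1-\eta_i)\,g^i\cdot(z^i-u)+\frac{\eta_i^2B^2}{2\delta}.
\end{align*}
In the second line we expanded the square and used $(1-\eta_i)^2\le1-\eta_i$ and \eqref{eq:diam}.

As in \eqref{eq:scaled}, $\sum_t g_t^i\cdot(z_t^i-u_t)\le\rho:=2GB\,\regret_T(\W)$. Also $\rho\ge0$, by \eqref{eq:weak} with zero losses. Put $\Delta_i=\sum_t[\hat f_t(x_t^i)-f_t(u_t)]-\rho$ and $C=2B^2T/\delta$. Summing over $t$ gives $\Delta_i\le(1-\eta_i)\Delta_{i-1}+\eta_i^2C/4$. Hence $\Delta_1\le C$, and inductively, for $i\ge2$,
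\[
\Delta_i\le\frac{i-2}{i}\cdot\frac{C}{i-1}+\frac{C}{i^2}\le\frac Ci .
\]
Finally, $\Pi_\K$ is $1$-Lipschitz, so for all $x,y\in\reals^d$,
\[
f(\Pi_\K(x))\le f(\Pi_\K(y))+G\|x-y\|\le F(y)+\frac{\|x-y\|^2}{2\delta}+\frac{\delta G^2}{2}.
\]
Minimizing over $y$ gives $f_t(\Pi_\K(x_t^N))\le\hat f_t(x_t^N)+\delta G^2/2$. The regret against $h$ is therefore at most $\delta G^2T/2+C/N+\rho$.

For randomized learners, $g_t^i$ again depends only on the earlier copies, and the same proof applies to $\E\Delta_i$.
\end{proof}

\section{Conclusions}

The boosting guarantee of Hazan and Singh follows from gradient ascent on a ball, once each rescaled weak prediction is paired with a feasible best response. The losses never have to be extended or smoothed, and the resulting bound has both constants equal to one.

\end{document}
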